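\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\allowdisplaybreaks

\title{Ground states of biased dense associative memories at small load: a cascade of unions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the ground states of the dense associative memory with $N$ neurons, $K$ biased patterns and a soft activity constraint. The result covers every fixed interaction order $P\ge3$, bias $0<|b|<1$ and constraint strength $g\ge0$, with $K$ between a constant and a small multiple of $N^{P-1}$. With high probability each ground state is close to the \emph{union} (logical OR) of $n$ stored patterns, where $n$ is an explicit function of $P$, $b$ and $g$. If $K\le cN^{P-1}/\log N$ with $c$ small, it is exactly such a union. As $g$ decreases, $n$ grows by unit steps through a cascade of first-order transitions, whose length diverges as $|b|\to1$. The stored patterns themselves, the case $n=1$, are optimal precisely when $g\ge4(1-b^2)^{P/2-2}\,[2^{1-P}(1+|b|)^P-1]$. Below this threshold they are only metastable, and at low temperature and small load the single-pattern Replica Symmetric formula is not the equilibrium pressure. The proof rests on a sharp inequality for the degree-one Fourier coefficients of bounded functions on the biased cube.
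\end{abstract}

\section{Introduction}

An associative memory stores patterns as low-lying states of an energy function \cite{Hopfield}. With $P$-body Hebbian couplings, $N$ neurons can hold a number of patterns of order $N^{P-1}$ \cite{Gardner,Newman,KH}. For unbiased patterns at small load, the memories are essentially the lowest states of all. The reason is that the squared overlaps of a configuration with finitely many patterns add up to at most one as $N\to\infty$, and a memory attains this bound with a single overlap.

Bias destroys this argument. If the entries have mean $b$, the couplings are built from recentred patterns, and a memory has overlap only $\sqrt{1-b^2}$ with its own recentred copy. A configuration correlated with several patterns may then do better. For $P=2$, Amit, Gutfreund and Sompolinsky \cite{AGS87} found that such mixtures become a serious problem, and they introduced a constraint on the mean activity to suppress them; see also \cite{ALM}. Albanese, Alessandrelli and Carella \cite{AAC} recently carried this model over to $P>2$, with a soft constraint of strength $g$. They studied it under the Replica Symmetric (RS) ansatz with one condensed pattern.

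\medskip
We ask what this network prefers when no ansatz is imposed. What are its ground states, and how large must $g$ be for them to be the memories? At small load we answer both questions for all $P\ge3$, $0<|b|<1$ and $g\ge0$. Think of a pattern as the set of sites where it takes its rarer value. The ground states are then unions of $n$ such sets, up to a small fraction of errors, and $n$ is fixed by an explicit decreasing sequence of thresholds for $g$. Majority votes, mixtures with unequal weights and mixtures with both signs are never optimal. The order $P=4$ turns out to be marginal: as $|b|\to1$, the constraint needed to make the memories optimal diverges for $P=3$, tends to $4$ for $P=4$, and vanishes for $P\ge5$.

Unions are not new as candidate states. Kimoto and Okada \cite{KO} singled them out, under the name of OR mixed states, in a non-rigorous analysis of pairwise sparse networks. For unbiased dense networks, Gayrard \cite{Gayrard} constructed large families of mixtures that are local minima, Sumedha and Singh \cite{SS} derived the free energy functional for finitely many patterns, and Bovier and Niederhauser \cite{BN} studied the spin-glass transition at load $N^{P-1}$. To our knowledge, global optimality among all configurations had not been established for the biased model, even with finitely many patterns. The new ingredient is the sharp inequality of Theorem~\ref{thm:var}. To transfer it to the network we use two standard devices, the sublattice decomposition \cite{vHK} and exponential moment bounds in the manner of Newman \cite{Newman}.

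\medskip
Section~\ref{sec:model} defines the model and states the main result. Section~\ref{sec:snr} proves the local stability of the unions. Section~\ref{sec:var} solves the limiting variational problem. Section~\ref{sec:phase} returns to the network and describes the phase diagram. The cross-talk estimates and one step of the case $P=3$ are proved in the appendices.

\section{Generalities}\label{sec:model}

Fix an integer $P\ge3$, a bias $b\in(0,1)$ and $g\ge0$. Negative $b$ reduces to this case by reversing all spins and patterns. Put
\[
p=\frac{1-b}2,\qquad q=\frac{1+b}2,\qquad \rho=\frac pq,\qquad\text{so that}\quad 4pq=1-b^2 .
\]
The patterns are $\xi_i^\mu=1-2x_i^\mu$ for $i\le N$ and $\mu\le K$, where the $x^\mu_i$ are independent Bernoulli$(p)$ variables. Their recentred versions are
\[
\eta_i^\mu=\frac{\xi_i^\mu-b}{\sqrt{1-b^2}}=\frac{p-x_i^\mu}{\sqrt{pq}} .
\]
For $\sigma\in\{-1,1\}^N$ let $\tilde m_\mu=N^{-1}\sum_i\eta_i^\mu\sigma_i$ and $M=N^{-1}\sum_i\sigma_i$. The Hamiltonian is $H=-\frac N2E_N$, where
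\begin{equation}\label{eq:H}
E_N(\sigma)=\sum_{\mu=1}^KU_\mu(\sigma)-g\,(M-b)^2,\qquad
U_\mu(\sigma)=\frac1{N^P}\sum_{\substack{i_1,\dots,i_P\\ \text{distinct}}}\ \prod_{r=1}^P\eta^\mu_{i_r}\sigma_{i_r}.
\end{equation}
Ground states maximize $E_N$, and the Gibbs measure is proportional to $e^{-\beta H}$. Uniformly in $\mu$ and $\sigma$ we have $U_\mu=\tilde m_\mu^P+O(1/N)$.

This is the model of \cite{AAC}, without self-interactions, in the normalization used there for the local fields and the RS pressure. Summing over increasing indices with prefactor $N^{1-P}$ instead would replace $g$ by $P!\,g/2$ and rescale $\beta$. We do not apply the bias-dependent rescaling of $g$ used in the figures of \cite{AAC}.

Constants $c,C$ depend only on $P,b,g$ and may change from line to line. The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$. Distances between configurations are Hamming distances.

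\paragraph{Unions.}
For a set $B$ of $n$ patterns, their \emph{union} is the configuration
\[
\sigma^B_i=\min_{\mu\in B}\xi_i^\mu .
\]
As $N\to\infty$ it has $\tilde m_\mu\to2\sqrt{pq}\,q^{n-1}$ for $\mu\in B$, and $M-b\to-2(q-q^n)$. We therefore set
\begin{equation}\label{eq:En}
\phi_n=n\,q^{(n-1)P},\qquad \pi_n=(q-q^n)^2,\qquad \cE_n=(4pq)^{P/2}\phi_n-4g\,\pi_n .
\end{equation}
Let $\phi^*=\max_{n\ge1}\phi_n$, $\cE^*=\max_{n\ge1}\cE_n$ and $\cN=\{n:\cE_n=\cE^*\}$. The difference $\cE_{n+1}-\cE_n$ has the sign of $g_n-g$, where
\begin{equation}\label{eq:gn}
g_n=(1-b^2)^{P/2-1}\;\frac{q^{(n-1)P-n}\,\big[(n+1)q^P-n\big]}{2-q^{n-1}-q^n}.
\end{equation}
The power of $q$ and the square bracket decrease with $n$, and the denominator increases. Hence $g_n$ decreases strictly until it becomes negative, and it then stays negative. So $\cN$ consists of
\[
n(b,g)=\min\{n\ge1:\ g_n\le g\},
\]
together with $n(b,g)+1$ in the boundary case $g=g_{n(b,g)}$.

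Let $\cU$ be the set of unions $\sigma^B$ with $|B|\in\cN$. If $P$ is even and $g=0$, then $H$ is even, and we also include the configurations $-\sigma^B$ in $\cU$.

\begin{theorem}\label{thm:main}
Fix $P\ge3$, $b\in(0,1)$ and $g\ge0$, and let $K=K(N)\ge\max\cN$. There are $c_0,\gamma_0>0$, depending only on $P,b,g$, with the following properties.
\begin{enumerate}
\item[(a)] If $K\le c_0N^{P-1}/\log N$, then w.h.p.\ every ground state belongs to $\cU$.
\item[(b)] If $K\le\gamma N^{P-1}$ with $0<\gamma\le\gamma_0$ fixed, then w.h.p.\ every ground state is within distance $e^{-c_0/\gamma}N$ of $\cU$, and $|\max_\sigma E_N-\cE^*|\le e^{-c_0/\gamma}$.
\item[(c)] For each $\varepsilon>0$ there are $\gamma_\varepsilon,\beta_\varepsilon>0$ such that, if $K\le\gamma_\varepsilon N^{P-1}$ and $\beta\ge\beta_\varepsilon$, then w.h.p.\ the configurations at distance more than $\varepsilon N$ from $\cU$ have total Gibbs weight at most $e^{-N}$.
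\end{enumerate}
\end{theorem}

\paragraph{Sublattices.}
Given a set $J$ of patterns, call $(x_i^\mu)_{\mu\in J}$ the \emph{type} of site $i$. Let $K\le N^{P-1}$ and fix $J_0$. By Hoeffding's inequality and a union bound, w.h.p.
\begin{equation}\label{eq:types}
\begin{gathered}
\text{for every $J$ with $|J|\le J_0$, the fraction of sites of each type}\\
\text{is within $N^{-1/3}$ of the probability of that type.}
\end{gathered}
\end{equation}
In particular the limits stated before \eqref{eq:En} hold uniformly in $B$, and $\tilde m_\mu(\sigma^B)\to0$ uniformly in $B$ and $\mu\notin B$.

\section{Signal-to-noise analysis of the unions}\label{sec:snr}

We first show that the optimal unions, and also the stored patterns, lie in energy valleys of extensive size.

\begin{proposition}\label{prop:local}
Let $n\in\cN\cup\{1\}$. There are constants $\varepsilon_0,\kappa,c_1\in(0,\frac12]$ with the following property. Suppose that $d_0=d_0(N)\in[1,\varepsilon_0N]$ and $KN^{1-P}\log(eN/d_0)\le c_1$. Then w.h.p., for every $B$ with $|B|=n$ and every $\sigma$ at distance $d\le\varepsilon_0N$ from $\sigma^B$,
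\begin{equation}\label{eq:local}
N\big[E_N(\sigma)-E_N(\sigma^B)\big]\le-2\kappa d+\kappa\max(d,d_0).
\end{equation}
\end{proposition}

\begin{proof}
Split $NE_N$ into the signal $F=N\sum_{\mu\in B}U_\mu-gN(M-b)^2$ and the noise $N\sum_{\mu\notin B}U_\mu$. Changing $\sigma_i$ from $-1$ to $+1$ changes $F$ by
\[
2\Big[P\sum_{\mu\in B}\eta_i^\mu\tilde m_\mu^{P-1}-2g(M-b)\Big]+O(1/N).
\]
Let $j=\sum_{\mu\in B}x_i^\mu$. Within distance $\varepsilon_0N$ of $\sigma^B$, the square bracket equals
\begin{equation}\label{eq:field}
\Lambda\,(np-j)+4g(q-q^n),\qquad \Lambda=2P(4pq)^{P/2-1}q^{(n-1)(P-1)},
\end{equation}
up to an error $O(\varepsilon_0)+o(1)$.

For $j=0$, where $\sigma_i^B=1$, the field \eqref{eq:field} is positive. We claim that it is negative for $j\ge1$, where $\sigma_i^B=-1$. This is clear if $n=1$. If $n\ge2$, then $n\in\cN$ gives $0\le g\le g_{n-1}$, and so
\[
0\le nq^P-(n-1)<q^{P-1}(1-np).
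\]
We also have $2-q^{n-2}-q^{n-1}\ge(q-q^n)/q$. Inserting both bounds in \eqref{eq:gn} gives
\[
4g(q-q^n)\le\frac2P\,\Lambda\,(1-np)<\Lambda\,(1-np),
\]
which proves the claim.

Flipping the $d$ spins one at a time, we obtain $F(\sigma)-F(\sigma^B)\le-2\kappa d$ for some $\kappa>0$ and all small $\varepsilon_0$. Appendix~\ref{app:noise} shows that w.h.p.\ the noise increases by at most $\kappa\max(d,d_0)$, simultaneously for all $B$ and $\sigma$.
\end{proof}

This local argument cannot tell which valley is deepest. That requires a comparison with all mixtures of any number of patterns.

\section{The variational problem}\label{sec:var}

Let $x=(x_\mu)_{\mu\ge1}$ be independent Bernoulli$(p)$ variables. A \emph{profile} is a measurable function $h(x)\in[0,1]$, defined up to null sets. It represents the fraction of $+1$ spins among the sites of type $x$. Set
\[
u=\E h,\qquad a_\mu=\frac{\E[(p-x_\mu)h]}{pq}=\E[h\mid x_\mu=0]-\E[h\mid x_\mu=1].
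\]
Up to normalization, the $a_\mu$ are the degree-one Fourier coefficients of $h$ on the biased cube \cite[Section 8.4]{OD}. We have $|a_\mu|\le1$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
pq\sum_\mu a_\mu^2\le u(1-u).
\end{equation}
A profile corresponds to $\tilde m_\mu=2\sqrt{pq}\,a_\mu$ and $M=2u-1$, so the limit of \eqref{eq:H} is
\[
\cE(h)=(4pq)^{P/2}\sum_\mu a_\mu^P-4g\,(q-u)^2 .
\]
The profile of a union is $h_B=\prod_{\mu\in B}(1-x_\mu)$, and $\cE(h_B)=\cE_{|B|}$.

\begin{theorem}\label{thm:var}
For $P\ge3$, $0<p<\frac12$ and $g\ge0$, every profile satisfies $\cE(h)\le\cE^*$. Equality holds exactly for $h=h_B$ with $|B|\in\cN$ and, if $P$ is even and $g=0$, for the complements $1-h_B$ of these profiles.
\end{theorem}

Define
\[
\Phi(h)=\sum_\mu(a_\mu)_+^3\quad\text{if }P=3,\qquad\qquad \Phi(h)=\sum_\mu|a_\mu|^P\quad\text{if }P\ge4 .
\]
We shall bound the larger functional $\widehat\cE(h)=(4pq)^{P/2}\Phi(h)-4g(q-u)^2$.

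If $u=0$ or $u>q$, then \eqref{eq:bessel} gives $\Phi<1$, hence $\widehat\cE(h)<\cE_1$. So assume $0<u\le q$ and write
\begin{equation}\label{eq:param}
u=q^n\omega,\qquad \omega=1-sp,\qquad n\ge1,\quad s\in[0,1).
\end{equation}
Thus the activity of $h$ lies between those of the unions of $n$ and $n+1$ patterns. We also put
\[
\bar s=\frac{sq}{\omega}\le s,\qquad\text{so that}\quad 1-\bar s=\frac{1-s}\omega .
\]
It is convenient to normalize the coefficients as
\[
t_\mu=\frac{q\,a_\mu}u=1-\frac{\E[h\mid x_\mu=1]}u\in\Big[1-\frac1u,\,1\Big],\qquad
T_3=\sum_\mu(t_\mu)_+^3,\qquad T_4=\sum_\mu t_\mu^4 .
\]
Note that $t_\mu=1$ exactly when $h$ vanishes on $\{x_\mu=1\}$.

\paragraph{Bessel's inequality around a union.}
Inequality \eqref{eq:bessel} is not sharp for unions of two or more patterns. The key step is to apply it after subtracting a multiple of $h_B$.

\begin{lemma}\label{lem:basic}
Let $|B|=k\ge0$, and put $D=\sum_{\mu\in B}(1-t_\mu)$ and $R_k=\frac q{pu}(1-uq^{-k})$. Then
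\begin{equation}\label{eq:D}
puD\ge u-q^k,\qquad\qquad -t_\nu\le D+\frac{q^k}u-1\quad(\nu\notin B).
\end{equation}
Let $\tau\in[0,1]$ be such that $t_\mu\ge\tau$ on $B$. Then
\begin{align}
T_3&\le k+\tau R_k-\big[1-2\tau(q^{1-k}-1)\big]D&&\text{if $t_\nu\le\tau$ off $B$},\label{eq:T3}\\
T_4&\le k+\tau^2R_k-\big[1+\tau-2\tau^2(q^{1-k}-1)\big]D&&\text{if $|t_\nu|\le\tau$ off $B$}.\label{eq:T4}
\end{align}
\end{lemma}

\begin{proof}
We have $\E[hx_\mu]=pu(1-t_\mu)$ and $1-h_B\le\sum_{\mu\in B}x_\mu$. Hence
\[
r:=\E[h(1-h_B)]\le puD .
\]
The bounds \eqref{eq:D} follow from $u\le q^k+r$ and $\E[hx_\nu]\le pq^k+r$.

Next let $\vartheta=uq^{-k}$ and $f=h-\vartheta h_B$. Then $\E[(p-x_\mu)f]=pu\,(t_\mu-\mathbf 1_{\mu\in B})$. Since $h^2\le h$,
\[
\E f^2\le u-2\vartheta(u-r)+\vartheta u\le u(1-\vartheta)+2\vartheta puD .
\]
Bessel's inequality for $f$ therefore reads
\begin{equation}\label{eq:shifted}
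\sum_{\mu\in B}(1-t_\mu)^2+\sum_{\nu\notin B}t_\nu^2\le R_k+2q^{1-k}D .
\end{equation}
Off $B$, bound $(t_\nu)_+^3$ by $\tau t_\nu^2$, or $t_\nu^4$ by $\tau^2t_\nu^2$, and apply \eqref{eq:shifted}. On $B$, use the inequalities
\[
1-t^3+\tau(1-t)^2\ge(1+2\tau)(1-t),\qquad 1-t^4+\tau^2(1-t)^2\ge(1+\tau+2\tau^2)(1-t)
\]
for $\tau\le t\le1$. They hold because, after division by $1-t$, each left side increases with $t$ and there is equality at $t=\tau$.
\end{proof}

\begin{lemma}\label{lem:top}
With the notation \eqref{eq:param}, let $\lambda=q^{-n}-1$.
\begin{enumerate}
\item[(i)] If $\lambda\le\frac12$, then $T_3\le n+\bar s^2+\lambda\bar s(1-\bar s)$.
\item[(ii)] If $\lambda\le1$ and the $n+1$ coefficients $t_\mu$ of largest modulus are nonnegative (for some way of breaking ties), then $T_4\le n+\bar s^2$.
\end{enumerate}
When $s=0$, equality in either bound forces $h$ to be a union.
\end{lemma}

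\begin{proof}
In (i) we may add $n+1$ coordinates on which $h$ does not depend. In both cases we can then take for $B$ the indices of the $n+1$ largest $t_\mu$, and $\tau=\min_Bt_\mu\ge0$. We have $R_{n+1}=-(1+\lambda)(1-\bar s)$. Also $D\ge1-\tau$, and $D\ge1-\bar s$ by \eqref{eq:D}. The hypotheses on $\lambda$ make the relevant square bracket in \eqref{eq:T3} or \eqref{eq:T4} nonnegative.

If $\tau\ge\bar s$, we use $D\ge1-\bar s$ and obtain, respectively,
\begin{equation}\label{eq:large}
\begin{aligned}
T_3-n&\le1-(1-\bar s)\big[1+\tau(1-\lambda)\big],\\
T_4-n&\le1-(1-\bar s)\big[1+\tau+\tau^2(1-\lambda)\big].
\end{aligned}
\end{equation}
Both claims follow on replacing $\tau$ by $\bar s$.

If $\tau<\bar s$, we use $D\ge1-\tau$ and obtain, respectively,
\[
T_3-n\le\tau\big[\bar s+\lambda(1+\bar s-2\tau)\big],\qquad
T_4-n\le\tau^2\big[\bar s+\lambda(1+\bar s-2\tau)\big].
\]
On $[0,\bar s]$, the $\tau$-derivative of the first bound is at least $\bar s(1-2\lambda)+\lambda(1-\bar s)\ge0$. Its value at $\tau=\bar s$ gives (i). The second bound is at most $\tau^2+2\tau^2(\bar s-\tau)$. This is at most $\bar s^2$ because $2\tau^2\le\bar s+\tau$, which gives (ii).

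If $s=0$, equality forces $\tau=0$ by \eqref{eq:large}. The sum then has at most $n$ nonzero terms, so $t_\mu=1$ on a set $B'$ of size $n$. Hence $h\le h_{B'}$, and $u=q^n$ gives $h=h_{B'}$.
\end{proof}

\paragraph{Interpolation between consecutive unions.}

\begin{lemma}\label{lem:interp}
Let $y=s^2$ if $n=1$, and $y=s(1+s)/2$ if $n\ge2$. Then
\begin{equation}\label{eq:interp}
(u/q)^P(n+y)\le(1-y)\phi_n+y\phi_{n+1},\qquad (q-u)^2\ge(1-y)\pi_n+y\pi_{n+1}.
\end{equation}
The first inequality is strict if $s>0$.
\end{lemma}

\begin{proof}
We have $(n+1)y\le s(n+y)$. For $n=1$ this follows from $s(2-s)\le1$, and for $n\ge2$ from $1+s\le n$. By convexity $\omega^P\le1-s(1-q^P)$, strictly if $s>0$. Therefore
\[
\omega^P(n+y)\le n+y-(n+1)y(1-q^P)=(1-y)n+y(n+1)q^P .
\]
Multiplying by $q^{(n-1)P}$ gives the first inequality.

For the second, write $q-u=pq^n(\alpha+s)$ with $\alpha=(q-q^n)/(pq^n)$. The claim becomes $2\alpha(s-y)\ge y-s^2$. For $n=1$ both sides vanish. For $n\ge2$ we have $\alpha\ge1$ and $s-y=y-s^2\ge0$.
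\end{proof}

Consequently,
\begin{equation}\label{eq:goal}
\Phi(h)\le(u/q)^P(n+y)\quad\Longrightarrow\quad\widehat\cE(h)\le(1-y)\cE_n+y\cE_{n+1}\le\cE^*,
\end{equation}
and $\widehat\cE(h)<\cE^*$ if in addition $s>0$.

We need one numerical fact. For $q>\frac34$, let $l\ge1$ be the largest integer with $q^l\ge2^{-1/2}$. Then $z=l\log(1/q)$ lies in $(\frac14\log2,\frac12\log2]$. The function $ze^{-4z}$ is unimodal and equals $\frac18\log2$ at both ends of this interval. Since $\rho\ge\log(1/q)$, we get
\begin{equation}\label{eq:l}
l\rho\,q^{4l}\ge\tfrac18\log2>0.0866,\qquad q^{-l}>2^{1/4}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:var} for $P\ge4$.}
Suppose first that $\frac12\le u\le q$. We show that $\widehat\cE(h)\le\cE^*$, with equality only for unions. Here $|t_\mu|\le1$ for all $\mu$, so by \eqref{eq:bessel}
\begin{equation}\label{eq:crude}
\Phi(h)\le(u/q)^PT_4\le(u/q)^{P-4}\,\frac{u^3(1-u)}{pq^3}.
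\end{equation}

\emph{Case 1: $q\le\frac34$.} The function $u^3(1-u)$ increases on $[0,q]$. Hence $\Phi\le1$ and $\widehat\cE(h)\le\cE_1$. Equality requires $u=q$ and $\sum_\mu|t_\mu|^P=1\ge\sum_\mu t_\mu^2$, so $|t_\mu|=1$ for some $\mu$. Since $t_\mu\ge1-1/q>-1$, we get $t_\mu=1$ and $h=h_{\{\mu\}}$.

\emph{Case 2: $q>\frac34$ and $u\le\frac35$.} Now $u<q^l$ and $u^3(1-u)\le0.0864<l\rho q^{4l}$. So \eqref{eq:crude} gives $\Phi<\phi_l$. As $(q-u)^2\ge\pi_l$, we get $\widehat\cE(h)<\cE_l$.

\emph{Case 3: $q>\frac34$ and $u>\frac35$.} Now $q^{-n}\le1/u<\frac53$. Since $s^2\le y$, by \eqref{eq:goal} it suffices to prove $T_4\le n+s^2$, with equality at $s=0$ only for unions.

Relabel so that $t_1,\dots,t_{n+1}$ are the coefficients of largest modulus, in decreasing order of modulus. If they are all nonnegative, Lemma~\ref{lem:top}(ii) applies. Otherwise let $t_{k+1}=-\tau$ be the first negative one, with $0\le k\le n$, and take $B=\{1,\dots,k\}$. Then $0<\tau\le1/u-1<\frac23$, so the square bracket in \eqref{eq:T4} is at least $1$. Also $R_k\le\frac53(n-k+s)$. With $A=\frac53\tau^2$ we obtain
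\[
T_4\le k+A(n-k+s)-D,\qquad A<\tfrac34,\qquad A<\tfrac{10}9\tau .
\]
If $k<n$, this gives $T_4\le n-1+\frac34(1+s)<n+s^2$. If $k=n$ and $s>A$, it gives $T_4<n+s^2$ directly. If $k=n$ and $s\le A$, then \eqref{eq:D} gives $D\ge\tau-sp/\omega\ge\tau-s/3$. Using $As\le s^2+A^2/4$, we find
\[
T_4-n-s^2\le\frac{A^2}4+\frac A3-\tau\le\frac{25}{48}A-\tau<0 .
\]
This completes Case 3.

Finally let $u<\frac12$. Replacing $h$ by $1-h$ preserves $\Phi$ and strictly decreases $(q-u)^2$. Hence $\cE(h)\le\widehat\cE(1-h)\le\cE^*$. Equality requires that $g=0$, that $1-h$ be an optimal union, and that $P$ be even. \qed

\paragraph{Proof of Theorem~\ref{thm:var} for $P=3$.}
We use the following unconstrained bound, proved in Appendix~\ref{app:cubic}.

\begin{lemma}\label{lem:cubic}
For $P=3$, every profile satisfies $\Phi(h)\le\phi^*$, with equality only for unions.
\end{lemma}

Let $n_0$ be the smallest integer with $q^3\le n_0/(n_0+1)$, so that $\phi_{n_0}=\phi^*$. If $n\ge n_0$, then $(q-u)^2\ge\pi_{n_0}$. Lemma~\ref{lem:cubic} gives $\widehat\cE(h)\le\cE_{n_0}$, with equality only for unions.

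If $n<n_0$, then $q^{-n}<(1+1/n)^{n/3}<e^{1/3}<\frac32$, so Lemma~\ref{lem:top}(i) applies. For $n\ge2$ it gives $T_3\le n+\bar s(1+\bar s)/2\le n+y$, and we use \eqref{eq:goal}.

For $n=1$ we have $\lambda=\rho$. Using $\omega^3\le1-s+sq^3$ and $\omega=q+(1-s)p$, we get
\begin{align*}
\Phi=\omega^3T_3&\le\omega^3+\omega s\,[sq^2+p(1-s)]\\
&\le(1-s^2)\phi_1+s^2\phi_2-s(1-s)\,p\,\big[1+q+q^2-sq^2-\omega\big].
\end{align*}
The last square bracket is positive. With the second inequality in \eqref{eq:interp}, this gives $\widehat\cE(h)\le\cE^*$, strictly if $s>0$.

So for $n<n_0$, equality requires $s=0$ and $T_3=n$. By Lemma~\ref{lem:top}, $h$ is then a union. \qed

\paragraph{Compactness and stability.}
Let $h_1,h_2,\dots$ be profiles. Relabel the coordinates of $h_j$ so that its $j$ coefficients of largest modulus come first, in decreasing order of modulus. By \eqref{eq:bessel},
\[
\sum_{\mu>k}|a_\mu(h_j)|^P\le Ck^{1-P/2}\qquad(j\ge k).
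\]
A subsequence converges weakly in $L^2$ to a profile $h$. Along it, $u$ and each $a_\mu$ converge. By the tail bound, so do $\cE$ and $\Phi$. In particular $\Phi$ attains its supremum.

\begin{corollary}\label{cor:stab}
For each $\varepsilon>0$ there is $\delta>0$ such that every profile with $\cE(h)\ge\cE^*-\delta$ satisfies $\E|h-h^*|\le\varepsilon$ for some maximizer $h^*$ of $\cE$.
\end{corollary}

\begin{proof}
Otherwise take counterexamples $h_j$ with $\cE(h_j)\to\cE^*$. After relabelling, a subsequence converges weakly to a maximizer $h^*$. By Theorem~\ref{thm:var}, $h^*$ takes values in $\{0,1\}$. Hence $\E|h_j-h^*|=\E[h_j(1-2h^*)]+\E h^*\to0$, a contradiction.
\end{proof}

\paragraph{A Khintchine-type inequality.}
For $P\ge4$, the bound on $\widehat\cE$ did not use that $P$ is an integer. With $g=0$ it gives $\sum_\mu|a_\mu|^P\le\phi^*$ for every real $P\ge4$. For finitely many real weights $w_\mu$, let $h$ be the indicator of $\sum_\mu w_\mu(p-x_\mu)>0$. H\"older's inequality yields
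\[
\E\Big|\sum_\mu w_\mu(x_\mu-p)\Big|=2pq\sum_\mu w_\mu a_\mu\le2p\,\max_{n\ge1}\big(n^{1/P}q^n\big)\,\|w\|_{P/(P-1)} .
\]
The constant is optimal, since $n$ weights equal to $1$ make the left side at least $2npq^n$.

\section{Ground states and phase diagram}\label{sec:phase}

The patterns with small overlap are controlled by the next lemma, proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Fix $\gamma\in(0,1]$, let $K\le\gamma N^{P-1}$, and set $J(\sigma)=\{\mu:|\tilde m_\mu(\sigma)|>\sqrt\gamma\}$. Then w.h.p.
\[
\max_\sigma\Big|\sum_{\mu\notin J(\sigma)}U_\mu(\sigma)\Big|\le C\sqrt\gamma .
\]
Moreover, for each fixed $n\le K$, $\max_{|B|=n}|E_N(\sigma^B)-\cE_n|\to0$ in probability.
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Work on the event \eqref{eq:types} with $J_0=\lceil2/\gamma\rceil$. For a configuration $\sigma$ and a set $J$ with $|J|\le J_0$, let $h(x)$ be the fraction of $+1$ spins among the sites of type $(x_\mu)_{\mu\in J}$. Uniformly in $\sigma$ and $J$,
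\[
\tilde m_\mu=2\sqrt{pq}\,a_\mu(h)+o(1)\quad(\mu\in J),\qquad M=2\,\E h-1+o(1).
\]
By \eqref{eq:bessel}, $\sum_{\mu\in J}\tilde m_\mu^2\le1+o(1)$. So $J(\sigma)$ cannot contain $J_0$ elements, and we may take $J=J(\sigma)$. Lemma~\ref{lem:noise} then gives, w.h.p.\ and for all $\sigma$,
\begin{equation}\label{eq:reduce}
E_N(\sigma)\le\cE(h)+C\sqrt\gamma+o(1).
\end{equation}

We may assume $\varepsilon<pq^{\max\cN}$. Take $\delta$ from Corollary~\ref{cor:stab} with accuracy $\varepsilon/2$, and choose $\gamma=\gamma_\varepsilon$ with $C\sqrt{\gamma_\varepsilon}\le\delta/4$. Suppose that $E_N(\sigma)\ge\cE^*-\delta/2$. By \eqref{eq:reduce}, $\E|h-h^*|\le\varepsilon/2$ for a maximizer $h^*$, equal to $h_B$ or $1-h_B$.

We have $B\subset J$. Indeed, $|a_\mu(h)-a_\mu(h^*)|\le\varepsilon/(2p)$ for all $\mu$, whereas $a_\mu(h)=0$ off $J$ and $|a_\mu(h^*)|=q^{|B|-1}$ on $B$. By \eqref{eq:types}, the distance from $\sigma$ to the corresponding configuration $\pm\sigma^B$ is $N\,\E|h-h^*|+o(N)$. Thus w.h.p.
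\begin{equation}\label{eq:gap}
\operatorname{dist}(\sigma,\cU)>\varepsilon N\quad\Longrightarrow\quad E_N(\sigma)<\cE^*-\delta/2 .
\end{equation}
By Lemma~\ref{lem:noise}, w.h.p.\ $E_N\ge\cE^*-\delta/4$ on the nonempty set $\cU$. So the configurations in \eqref{eq:gap} have Gibbs weight at most $2^Ne^{-\beta\delta N/8}$, which proves (c).

Now take $\varepsilon\le\varepsilon_0$, with the constants of Proposition~\ref{prop:local} chosen to work for every $n\in\cN$. By \eqref{eq:gap}, a ground state $\sigma$ lies at distance $d\le\varepsilon_0N$ from some $\sigma^B\in\cU$, after a global spin flip if $P$ is even and $g=0$. Since $E_N(\sigma)\ge E_N(\sigma^B)$, inequality \eqref{eq:local} forces
\[
d\le d_0/2,\qquad 0\le E_N(\sigma)-E_N(\sigma^B)\le d_0/(2N).
\]
Put $c_0=c_1/2$. For (a), take $d_0=1$, which gives $d=0$. For (b), take $d_0=e^{-c_0/\gamma}N$. This is admissible once $\gamma_0\le\min(c_0,\gamma_\varepsilon)$ and $e^{-c_0/\gamma_0}\le\varepsilon_0$. The energy estimate follows from Lemma~\ref{lem:noise}. \qed

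\paragraph{The cascade.}
The lines $g=g_n(b)$ divide the $(b,g)$ plane into phases labelled by $n$. Across each line the mean activity of the optimal unions jumps by $2pq^n$, so the transitions are of first order. The first line is
\[
g_1=4(1-b^2)^{P/2-2}\,(2q^P-1).
\]
It is positive exactly when $b>2^{1-1/P}-1$. This critical bias is approximately $0.587$, $0.682$, $0.782$ and $0.834$ for $P=3,4,6,8$. For example, at $P=4$ and $b=0.9$ the positive thresholds are
\[
g_1\approx2.516,\qquad g_2\approx0.516,\qquad g_3\approx0.158,\qquad g_4\approx0.028,
\]
and the unconstrained network prefers unions of five patterns.

At $g=0$ we have $n(b,0)=\lceil q^P/(1-q^P)\rceil$, which grows like $2/(P(1-b))$ as $b\to1$. The fraction of minority spins in the optimal union then tends to $1-e^{-1/P}$, however sparse the memories are. For fixed $n$ and $b\to1$,
\[
g_n\sim\frac{4\,(1-b^2)^{P/2-2}}{2n-1}.
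\]
So for $P=3$ no fixed $g$ makes the memories optimal at every bias. For $P=4$, the smallest $g$ that does so is $4$. For $P\ge5$ and small $g>0$, the memories lose optimality as $b$ grows and regain it near $b=1$. In all these statements $N\to\infty$ is taken first.

\paragraph{Comparison with the RS pressure.}
The single-pattern expression of \cite[Section 4]{AAC}, at load $\gamma=\lim K/N^{P-1}$, is
\begin{align*}
\mathcal A_{RS}={}&\E\log2\cosh Y-\frac{\beta(P-1)}2\bar m^P-\frac{\beta g}2(b^2-\bar M^2)\\
&-\frac{\beta^2\gamma}8\big[1-P\bar q^{P-1}+(P-1)\bar q^P\big].
\end{align*}
Here
\[
Y=\beta\Big[\tfrac P2\bar m^{P-1}\eta+g(b-\bar M)+X\sqrt{\gamma P\bar q^{P-1}/2}\Big]
\]
with $X$ standard Gaussian, and $\bar m=\E[\eta\tanh Y]$, $\bar M=\E\tanh Y$, $\bar q=\E\tanh^2Y$.

The square bracket in $\mathcal A_{RS}$ is nonnegative. Also $\log\cosh Y\le Y\tanh Y$ and $|\bar m|\le\E|\eta|=\sqrt{1-b^2}$. Hence every solution satisfies
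\[
\mathcal A_{RS}\le\log2+\tfrac\beta2\cE_1+\beta\sqrt{\gamma P/2}.
\]
On the other hand, keep only one optimal union $\sigma^B$ in the partition function. The terms $U_\mu(\sigma^B)$ with $\mu\notin B$ have mean zero, so the lower limit of the quenched pressure is at least $\beta\cE^*/2$ at every load. It therefore exceeds $\mathcal A_{RS}$ whenever
\[
\cE^*-\cE_1>\frac{2\log2}\beta+\sqrt{2\gamma P}.
\]
For $g<g_1$ this holds at low temperature and small load. Retrieval is not lost there, since Proposition~\ref{prop:local} with $n=1$ shows that extensive barriers still surround the memories. They are metastable states.

\section{Conclusion}

For $P\ge3$ and small load, the ground states of the biased dense memory are unions of an explicit number of patterns. This is exact up to $K=c_0N^{P-1}/\log N$, and it holds up to a fraction $e^{-c_0/\gamma}$ of errors at $K=\gamma N^{P-1}$ with $\gamma\le\gamma_0$. The activity constraint selects how many memories are merged, and $g_1$ is the exact strength at which this number drops to one.

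Two questions remain open. Our $\gamma_0$ comes from a compactness argument, so it is not explicit, and we do not locate the load at which the unions stop being optimal. The pairwise case $P=2$ of \cite{AGS87} is also not covered. There, many small overlaps can together carry a finite energy, and the estimates of Section~\ref{sec:var} do not apply.

\appendix

\section{Cross-talk estimates}\label{app:noise}

Let $y_1,\dots,y_d$ be independent, centred and bounded by a constant, and put $Z=1+d^{-1/2}|\sum_iy_i|$. The elementary symmetric polynomials $e_j$ with $j\le P$ satisfy
\begin{equation}\label{eq:sym}
|e_j(y)|\le C(\sqrt d\,Z)^j,\qquad\text{and}\qquad \E e^{cZ^2}\le C .
\end{equation}
The first bound follows from Newton's identities, since the power sum of degree $r\ge2$ is at most $Cd\le Cd^{r/2}$ in modulus. The second follows from Hoeffding's inequality. We also use $e^w\le1+w+w^2e^{|w|}$. Note that $U_\mu(\sigma)=P!\,N^{-P}e_P(y)$ with $y_i=\eta_i^\mu\sigma_i$, so $\E U_\mu(\sigma)=0$ for deterministic $\sigma$.

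\paragraph{The noise in Proposition~\ref{prop:local}.}
Condition on the patterns in $B$. Let $\sigma$ be obtained from $\sigma^B$ by flipping a fixed set $\Delta$ of $d$ sites, with $1\le d\le\varepsilon_0N$. For $\mu\notin B$ put $y_i=\eta_i^\mu\sigma_i^B$. The variables
\[
W_\mu=N\big[U_\mu(\sigma)-U_\mu(\sigma^B)\big]=-2P!\,N^{1-P}\sum_{j\text{ odd}}e_j(y_\Delta)\,e_{P-j}(y_{\Delta^c})
\]
are independent and centred.

Let $Z_1,Z_2$ be the variables of \eqref{eq:sym} for $\Delta$ and $\Delta^c$, and let $Z=\max(Z_1,Z_2)$. By \eqref{eq:sym}, each term of the sum is bounded by a constant times a product of $P$ factors. One of them is $\sqrt d\,Z_1$, and each of the others is at most $\min(\sqrt N\,Z,\,CN)$. Hence
\[
|W_\mu|\le C\sqrt d\,N^{(1-P)/2}Z^P\qquad\text{and}\qquad|W_\mu|\le C\sqrt{d/N}\,Z^2 .
\]
It follows that $\E e^{\zeta W_\mu}\le1+C\zeta^2dN^{1-P}$ for $0<\zeta\le c\sqrt{N/d}$. With $\hat d=\max(d,d_0)$, Markov's inequality gives
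\[
\mathbb P\Big(\sum_{\mu\notin B}W_\mu>\kappa\hat d\Big)\le\exp\big[-\zeta\hat d\,(\kappa-C\zeta KN^{1-P})\big].
\]

Let $L=\hat d\log(eN/\hat d)$, so that $L\ge\log N$, and choose $\zeta=2(nP+3)\kappa^{-1}\log(eN/\hat d)$. This choice is admissible if $\varepsilon_0$ is small. If $c_1$ is small, then $C\zeta KN^{1-P}\le\kappa/2$, and the probability above is at most $e^{-(nP+3)L}$. There are at most $N^{nP}\le e^{nPL}$ sets $B$ and $\binom Nd\le e^L$ sets $\Delta$. So each value of $d$ contributes at most $e^{-2L}\le N^{-2}$, and the total failure probability is at most $1/N$.

\paragraph{Proof of Lemma~\ref{lem:noise}.}
Fix $\sigma$, and let $V_\mu=U_\mu\mathbf 1\{|\tilde m_\mu|\le\sqrt\gamma\}$ and $Z=1+\sqrt N|\tilde m_\mu|$. By \eqref{eq:sym},
\[
N|V_\mu|\le CN^{1-P/2}Z^P .
\]
For large $N$ we have $Z\le2\sqrt{\gamma N}$ wherever $V_\mu\ne0$. Since $P\ge3$, this also gives $N|V_\mu|\le C\sqrt\gamma\,Z^2$. As $U_\mu$ is bounded and centred, $|\E V_\mu|\le Ce^{-c\gamma N}$. So there is a constant $c_2>0$ such that, for $0<\zeta\le c_2/\sqrt\gamma$,
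\[
\E e^{\pm\zeta NV_\mu}\le1+C\zeta Ne^{-c\gamma N}+C\zeta^2N^{2-P}.
\]
For any set $I$ of patterns, any $v>0$ and large $N$, independence then gives
\begin{equation}\label{eq:tail}
\mathbb P\Big(\Big|\sum_{\mu\in I}V_\mu\Big|>v\Big)\le3\exp\big[-N(\zeta v-C\zeta^2\gamma)\big].
\end{equation}
Take $\zeta=c_2/\sqrt\gamma$ and $v=C'\sqrt\gamma$, with $C'$ so large that the right side is at most $3e^{-N}$. A union bound over the $2^N$ configurations proves the first claim.

For the second, condition on the patterns in $B$ and apply \eqref{eq:tail} to $\sigma=\sigma^B$ and $I=B^c$. For each fixed $v>0$, a small enough $\zeta$ makes the bound exponentially small, and there are only polynomially many sets $B$. On the event \eqref{eq:types} with $J_0=n+1$, we have $U_\mu(\sigma^B)=V_\mu(\sigma^B)$ for all $\mu\notin B$. The remaining terms of $E_N(\sigma^B)$ converge uniformly to $\cE_n$. \qed

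\section{The unconstrained cubic problem}\label{app:cubic}

We prove Lemma~\ref{lem:cubic}. By the compactness argument preceding Corollary~\ref{cor:stab}, which does not use Theorem~\ref{thm:var}, $\Phi$ has a maximizer $h$. Clearly $\Phi(h)\ge\phi^*$. It suffices to show that every maximizer is a union.

\paragraph{Reduction to two parameters.}
Put $w_\mu=(a_\mu)_+^2$, $S=\sum_\mu w_\mu x_\mu$ and $\theta=\E S>0$. The series converges by \eqref{eq:bessel}. Since $\Phi$ is convex, $h$ also maximizes the linearization of $\Phi$ at $h$, which is a positive multiple of $f\mapsto\E[f\,(\theta-S)]$. Therefore $h=1$ on $\{S<\theta\}$, $h=0$ on $\{S>\theta\}$, and
\[
pq\,\Phi(h)=\E(\theta-S)_+ .
\]

Let $B=\{\mu:w_\mu>\theta\}$ and $k=|B|<\infty$. Then $h=h_Bh'$, where $h'$ depends only on the coordinates outside $B$ and has mean $u'=uq^{-k}$. We have $t_\mu=1$ on $B$, and $h$ and $h'$ have the same coefficients $t_\nu$ off $B$. Set
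\[
R=\sum_{\nu\notin B}(t_\nu)_+^2,\qquad z=k+R,\qquad\text{so that}\quad\theta=p(u/q)^2z .
\]
Inequality \eqref{eq:bessel} for $h'$ gives $u'\le(1+\rho R)^{-1}$. Since $w_\nu\le\theta$ off $B$,
\[
\E(1-S/\theta)_+\le\E\Big[h_B\prod_{\nu\notin B}(1-w_\nu x_\nu/\theta)\Big]\le q^ke^{-R/z}.
\]
Combining these facts,
\[
\Phi(h)\le G(k,R):=q^{3(k-1)}\,\frac{(k+R)\,e^{-R/(k+R)}}{(1+\rho R)^2}.
\]
If $R=0$, then $\Phi(h)=u'^3\phi_k$, which forces $u'=1$ and $h=h_B$. It remains to show that $G(k,R)<\phi^*$ whenever $R>0$.

\paragraph{The case $k=0$.}
We have $G(0,R)\le1/(4epq^2)$, and $1/(4e)<0.1$. If $q\le\frac34$, then $pq^2\phi^*\ge pq^2\ge\frac18$. If $q>\frac34$, then \eqref{eq:l} gives
\[
pq^2\phi^*\ge pq^2\phi_l=l\rho q^{3l}>2^{1/4}\cdot0.0866>0.1 .
\]
In both cases $G(0,R)<\phi^*$.

\paragraph{The case $k\ge1$ and $0<R\le1$.}
The function $\log G(k,\cdot)$ is convex on $[0,1]$, because its derivative
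\[
\frac R{(k+R)^2}-\frac{2\rho}{1+\rho R}
\]
increases there. At the endpoints, $G(k,0)=\phi_k$ and $G(k,1)=(k+1)q^{3k-1}e^{-1/(k+1)}$. If $q>e^{-1/(k+1)}$, then $G(k,1)<\phi_{k+1}$. Otherwise
\[
G(k,1)\le\phi_k\,(1+1/k)\,e^{-3/(k+1)}<\phi_k .
\]
By convexity, $G(k,R)<\phi^*$ for $0<R\le1$.

\paragraph{The case $k\ge1$ and $R>1$.}
With $z=k+R$ fixed, $\log G(z-r,r)$ is convex in $r\in[0,z]$, being an affine function minus $2\log(1+\rho r)$. The point $r=R$ lies strictly between $r=z-\lfloor z\rfloor$ and $r=z$. By the two previous cases, $G\le\phi^*$ at the first of these points and $G<\phi^*$ at the second. Hence $G(k,R)<\phi^*$. \qed

\end{document}
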